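# Isotropy limits the quantum speed-up in training sparse Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes with sparse covariance matrices have been proposed as a setting for exponential quantum speed-up. Sparsity is commonly obtained by multiplying a covariance function by an isotropic, compactly supported, positive definite taper. We ask whether such models can be classically hard when the input dimension $d$ is unrestricted. Suppose that labels and prior variances are bounded by one, the noise variance is $\sigma^2\le1$, and each input has at most $s$ inputs within the support radius, listed by an oracle. Let $L=3+\log(s/\sigma\epsilon)$. A quantum computer estimates the log marginal likelihood per point to additive error $\epsilon$ at cost $e^{O(L)}\,\mathrm{polylog}\,n$, for $n$ data points. We give a classical algorithm of cost $\exp(O(L^4\log^2L))$ for all $n$ and $d$, so the speed-up is at most quasi-polynomial. The classical cost is polynomial when $s$ is constant. It is also polynomial when $d\ge CL^3\log^2L$, where the inverse covariance matrix is, up to a small error, as sparse as the covariance matrix itself. A superpolynomial query speed-up nevertheless exists: some isotropic instances require $\exp(\Omega(L^2/\log L))$ classical queries. Without isotropy the query speed-up can be exponential.

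---

Supervised learning seeks to predict outputs at new inputs from labelled examples. A Gaussian process (GP) does this through a prior on functions, specified by a covariance function. Training chooses that function so as to maximise the logarithm of the marginal likelihood (LML) of the data [1].

Evaluating the LML is expensive for large datasets. Zhao, Fitzsimons, Osborne, Roberts and Fitzsimons [2] combined eigenvalue sampling with the quantum linear system algorithm [3] to estimate it in time polylogarithmic in the number of data points, provided the covariance matrix is sparse. They identified constant sparsity as a regime of exponential speed-up. For arbitrary sparse matrices there is good evidence for this, since inversion is BQP-complete [3] and the normalised log determinant is DQC1-hard (see [4]). Lowe, Kim and Bondesan [5] showed that sparsity is lost for bounded kernels with independent inputs from a fixed distribution. They left compactly supported kernels on structured inputs as candidates for quantum advantage.

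Sparse covariance matrices are not arbitrary, however. The standard constructions use a positive definite function of Euclidean distance with compact support, either as the kernel [6] or as a taper multiplying another kernel [7]. It is natural to ask whether these matrices can carry the hardness of general sparse matrices, if the inputs are arranged freely in a space of any dimension. We show that they cannot, although a smaller superpolynomial advantage survives.

We begin by fixing the model and reviewing the classical bounds. We then describe a local classical algorithm and analyse it in low dimension, in high dimension and at constant sparsity. The main ingredient is a decay theorem for inverse covariance matrices in high dimension. We finish with lower bounds and a discussion of what remains open.

Consider inputs $x_1,\dots,x_n\in\mathbb R^d$, labels $y_i\in[-1,1]$ and noise variance $\sigma^2\in(0,1]$. With $A=K+\sigma^2I$,

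$$\mathrm{LML}=-\tfrac12\log\det A-\tfrac12\,y^TA^{-1}y-\tfrac n2\log2\pi .$$

A *taper* is a continuous positive definite function $t$ on $\mathbb R^d$ with $t(0)\le1$ and $t(x)=0$ for $|x|\ge1$. It is *isotropic* if it depends only on $|x|$. We take

$$K_{ij}=t(x_i-x_j)\,P_{ij},$$

where $P$ is any positive semi-definite matrix with $P_{ii}\le1$. The all-ones matrix $P$ gives the compactly supported kernels. A linear change of coordinates accommodates other support radii and separate length scales for each coordinate.

Two inputs are *neighbours* if their distance is less than one, and a *hop* is a move to a neighbour. We assume that every input has at most $s$ neighbours, itself included, so the spectrum of $A$ lies in $[\sigma^2,s+1]$. Oracles return neighbour lists, entries of $K$ and labels. For kernels with no zeros inside their support, this is the usual sparse access.

The task is to estimate $\mathrm{LML}/n$ within $\epsilon\le1$, with probability at least $2/3$. We put $L=3+\log(s/\sigma\epsilon)$. The method of [2] costs $\mathrm{poly}(\log n,s,1/\sigma,1/\epsilon)=e^{O(L)}\,\mathrm{polylog}\,n$. Classical cost counts oracle calls, random indices and exact arithmetic operations, including logarithms. Constants are absolute unless they carry a subscript.

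Classically, the entries of the inverse of a sparse matrix with condition number $\kappa$ decay over about $\sqrt\kappa$ hops [8]. The resulting algorithms cost $s^{O(\sqrt\kappa\log(\kappa/\epsilon))}$ [4,9], and exponential lower bounds are known for general sparse matrices [10]. Sakamoto and Fujii [11] obtain polynomial cost for geometrically local matrices, but with an exponent that grows with $d$. Faster decay of the inverse is known in spatial statistics as screening. It has been established for particular classes of kernels in fixed dimension [12,13]. None of these results excludes an exponential speed-up when $d$ is of order $\log n$ and $\kappa$ is polylogarithmic in $n$.

Our algorithm samples terms of Vecchia's approximation to the likelihood [14]. Given a number of hops $h$, it proceeds as follows.

*Step 1.* Draw $i$ uniformly from $\{1,\dots,n\}$ and ignore all inputs with index greater than $i$.

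*Step 2.* Collect the set $S$ of remaining inputs that can be reached from $x_i$ in at most $h$ hops.

*Step 3.* Solve $A_S\tilde u=e_i$, where $A_S$ is the principal submatrix on $S$. Extend $\tilde u$ by zero.

*Step 4.* Compute $\ell(\tilde u)$, where $\ell(v)=\frac12\log(v_i/2\pi)-(v\cdot y)^2/(2v_i)$.

*Step 5.* Repeat independently and return the average.

***Theorem 1.*** *For every isotropic taper, a suitable choice of $h$ solves the task at cost*

- *(a) $\exp(O(d(L+\log d)))$ in every dimension;*
- *(b) $\exp(O(L))$ if $d\ge CL^3\log^2L$;*
- *(c) $\exp(C_sL)$ in every dimension, where $C_s$ depends only on $s$.*

*By (a) and (b), the cost is always at most $\exp(O(L^4\log^2L))$.*

Part (a) is the light-cone argument of [8,11]. Parts (b) and (c) are where isotropy enters.

We first reduce all three parts to one inequality. Let $u$ solve the system of Step 3 on all of $\{1,\dots,i\}$. Then $\ell(u)=\log p(y_i\mid y_1,\dots,y_{i-1})$, whose average over $i$ is $\mathrm{LML}/n$. Let $M$ be an upper bound on $|S|$, and suppose that

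$$M\,\|u-\tilde u\|_1\le\epsilon\sigma^4/40.\tag{1}$$

Both $u_i$ and $\tilde u_i$ lie in $[1/2,\sigma^{-2}]$. Both $|u\cdot y|$ and $|\tilde u\cdot y|$ are at most $U=2\sqrt M\sigma^{-2}$. The mean value theorem gives

$$|\ell(u)-\ell(\tilde u)|\le5U^2\|u-\tilde u\|_1\le\epsilon/2.$$

Since $|\ell(\tilde u)|=O(U^2)$, it suffices to take $O(U^4/\epsilon^2)$ samples. The total cost is then polynomial in $M$ and $e^L$.

The first $i$ inputs themselves satisfy our assumptions. It therefore remains to prove (1) with $u=A^{-1}e_i$, for an arbitrary dataset and index $i$.

*Proof of Theorem 1(a).* At most $s^j$ inputs lie within $j$ hops of $x_i$. Their number is also at most $s(2j+1)^d$. Indeed, a maximal 1-separated subset of them has at most $(2j+1)^d$ points by volume, and each of the others is a neighbour of one of these.

Expand

$$u=\frac1{s+1}\sum_{j\ge0}\Big(I-\frac A{s+1}\Big)^je_i,$$

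and expand $\tilde u$ likewise. The $j$th term is supported within $j$ hops and has Euclidean norm at most $e^{-j\sigma^2/2s}$. The two series agree for $j\le h$. With $M=s(2h+1)^d$, we obtain

$$M\|u-\tilde u\|_1\le2s^2\sum_{j>h}(2j+1)^{2d}e^{-j\sigma^2/2s}.$$

Thus (1) holds for some $h=(de^L)^{O(1)}$. ∎

We next turn to high dimension, where two hops are enough.

***Theorem 2.*** *Let $t$ be an isotropic taper. Suppose that $\lambda\ge3$, $e^\lambda\ge4(s/\sigma)^4$ and $d\ge C\lambda^3\log^2\lambda$. Then, for every $i$,*

$$\sum_{j:\,|x_j-x_i|\ge1}|(A^{-1})_{ij}|\le6(s/\sigma)^4e^{-\lambda}.\tag{2}$$

*Moreover, $\|u-\tilde u\|_1\le4(s/\sigma)^4e^{-\lambda}$ for $h=2$.*

Taking $\lambda=8L$ and $M=s^2$ gives (1), and hence Theorem 1(b).

We prove Theorem 2 by the exponential weights of Combes and Thomas [15]. Their usual perturbation bound permits only weights whose slope is polynomially small in $\sigma$. We show that a large slope almost preserves positivity.

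An exponential weight shifts the spectral density of $t$ by an imaginary vector. In high dimension this barely changes the radial frequency. The difficulty is that the spectral density may vanish on spheres, so it cannot be compared pointwise with its shift. The following lemma provides a comparison on average.

***Lemma 1.*** *Let $f$ be entire with $|f(z)|\le e^{4|\operatorname{Im}z|}$. Let $g\in L^1(\mathbb R)$ be entire of exponential type at most one. For $\lambda\ge3$ and $0<\delta\le1/\log\lambda$,*

$$\int_{\mathbb R}|f(x)|\max_{|w|\le\delta}|g(x+w)-g(x)|\,dx\le C\delta\log\lambda\,\big(\|fg\|_1+e^{-\lambda}\|g\|_1\big),$$

*where $w$ is complex. Also, $\int_{\mathbb R}\max_{|w|\le r}|g(x+w)|\,dx\le2e^{10r}\|g\|_1$ for every $r>0$.*

*Proof.* If $\psi\in L^1(\mathbb R)$ has exponential type at most 5, Bernstein's inequality states that $\|\psi'\|_1\le5\|\psi\|_1$ [16, Ch. 11]. Define $\psi^*(x)=\sum_{j\ge0}10^{-j}|\psi^{(j)}(x)|$. By that inequality and Taylor's formula,

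$$\|\psi^*\|_1\le2\|\psi\|_1,\qquad|\psi(x+z)|\le\psi^*(x)e^{10|z|}.$$

The case $\psi=g$ proves the second claim.

For the first claim, fix $x$ and put $H=(fg)^*(x)+e^{-\lambda}g^*(x)$. Write $w=2re^{i\phi}$ with $0<2r\le1/\log\lambda$, and let $x_0=x+w/2$. The function

$$\Phi(z)=f(x_0-e^{i\phi}z)\,\overline{g(x_0+e^{i\phi}\bar z)}$$

is entire, and $|\Phi(r)|=|f(x)g(x+w)|$.

On the imaginary axis, $f$ and $g$ are evaluated at the same point, so $|\Phi(z)|\le He^{10(1+|z|)}$. On the circle $|z|=\lambda$, bounding the factors separately gives

$$|\Phi(z)|\le g^*(x)e^{14(1+\lambda)}\le He^{15(1+|z|)}.$$

Consider the half-disc $\{|z|<\lambda,\ \operatorname{Re}z>0\}$ and the harmonic function $\operatorname{Re}[z\log(e\lambda/z)]$. On the diameter this function equals $\pi|z|/2$. At the point $\lambda e^{i\alpha}$ of the arc it equals $\lambda(\cos\alpha+\alpha\sin\alpha)\ge\lambda$. It is therefore at least $|z|$ on the whole boundary. The maximum principle for $\log|\Phi|$ gives

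$$|\Phi(r)|\le H\exp\big(15+15r\log(e\lambda/r)\big)\le e^{40}H.$$

Thus $w\mapsto f(x)(g(x+w)-g(x))$ is bounded by $2e^{40}H$ on the disc of radius $1/\log\lambda$, and it vanishes at zero. By the Schwarz lemma it is at most $2e^{40}H\delta\log\lambda$ for $|w|\le\delta$. Integrating over $x$ finishes the proof. ∎

For an isotropic taper, write

$$p(\omega)=(2\pi)^{-d}\int t(x)e^{-i\omega\cdot x}dx.$$

This function is entire, is non-negative on $\mathbb R^d$, and has integral $t(0)$. By isotropy and analytic continuation, $p(\zeta)=p(z,0,\dots,0)$ whenever $\zeta\in\mathbb C^d$ and $z^2=\zeta\cdot\zeta$. The radial density

$$g(z)=|\mathbb S^{d-1}|\,z^{d-1}p(z,0,\dots,0)$$

has exponential type at most one, and $\|g\|_1\le2$.

The unit ball has volume $v_d\le(2\pi e/d)^{d/2}$. For real $a$ we have $|p(\omega+ia)|\le(2\pi)^{-d}v_d\,t(0)e^{|a|}$. Setting $R_0=d/e^2$, it follows that

$$\int_{|\omega|\le R_0}|p(\omega+ia)|\,d\omega\le t(0)\,e^{|a|-d}.\tag{3}$$

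***Lemma 2.*** *Let $t$ be an isotropic taper, $\lambda\ge3$ and $d\ge C\lambda^3\log^2\lambda$. Take $N\le e^\lambda$ points with diameter at most 4, and $a\in\mathbb R^d$ with $|a|\le\lambda$. Then*

$$\big[t(x_j-x_k)\cosh(a\cdot(x_j-x_k))\big]_{j,k}\succeq-e^{-\lambda}I.$$

*Proof.* Let $c$ be a real unit vector and put $F(\omega)=|\sum_jc_je^{i\omega\cdot x_j}|^2\in[0,N]$. By Fourier inversion, the quadratic form at $c$ is

$$Q=\int p(\omega+ia)F(\omega)\,d\omega.$$

The estimates below also show that $p(\cdot+ia)$ is integrable. By (3), the region $|\omega|\le R_0$ contributes at most $e^{2\lambda-d}$ in modulus.

Elsewhere write $\omega=R\theta$ with $|\theta|=1$. Define $w$ by

$$R+w=R\big(1+2i\,a\cdot\theta/R-|a|^2/R^2\big)^{1/2},$$

using the principal root. Then $|w|\le R/2$ and

$$|w|\le2|a\cdot\theta|+\lambda^2/R_0\le3\lambda,\qquad|(1+w/R)^{1-d}-1|\le e^{15|w|}-1.$$

The function $f(R)=F(R\theta)/N$ is even and non-negative, and its entire extension satisfies the hypothesis of Lemma 1. This region contributes $N$ times the average, over uniform $\theta$, of

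$$J'=\int_{R_0}^\infty g(R+w)(1+w/R)^{1-d}f(R)\,dR.$$

The directions with $|a\cdot\theta|>\lambda\sqrt{200\lambda/d}$ have probability at most $2e^{-100\lambda}$, by the standard bound on spherical caps. The second claim of Lemma 1 gives $|J'|\le4e^{75\lambda}$ in every direction. These directions therefore contribute at most $8e^{-24\lambda}$ in modulus.

In all other directions, $|w|\le\delta=30\sqrt{\lambda^3/d}$. Put $J=\int_{R_0}^\infty gf\,dR\ge0$. By (3), $J\le\|fg\|_1\le2J+2e^{-d}$. Lemma 1, with $3\lambda$ in place of $\lambda$, gives

$$|J'-J|\le O(\delta\log\lambda)\big(\|fg\|_1+2e^{-3\lambda}\big)\le J/2+e^{-3\lambda},$$

provided $C$ is large enough. Hence $\operatorname{Re}J'\ge-e^{-3\lambda}$. Altogether,

$$Q\ge-e^{2\lambda-d}-8e^{-24\lambda}-e^{-2\lambda}\ge-e^{-\lambda}.\qquad∎$$

Lemma 2 applies only to small point sets. We use it near each input and then assemble the local inverses.

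*Proof of Theorem 2.* The two-hop set $S$ has at most $s^2\le e^\lambda$ points and diameter at most 4. Let $Z=\operatorname{diag}(e^{a\cdot x_j})_{j\in S}$ with $|a|\le\lambda$. By Lemma 2 and the Schur product theorem, the symmetric part of $ZA_SZ^{-1}$ is at least

$$(\sigma^2-e^{-\lambda})I\succeq\tfrac12\sigma^2I.$$

Hence $\|ZA_S^{-1}Z^{-1}\|\le2\sigma^{-2}$. Choosing $a$ of length $\lambda$ along $x_j-x_i$ gives

$$|\tilde u_j|\le2\sigma^{-2}e^{-\lambda|x_j-x_i|}.\tag{4}$$

The residual $A\tilde u-e_i$ vanishes on $S$. Outside $S$ it involves only coordinates $\tilde u_j$ with $|x_j-x_i|\ge1$. Each column of $K$ has absolute sum at most $s$, so

$$\|A\tilde u-e_i\|_1\le2s^3\sigma^{-2}e^{-\lambda}\le\tfrac12.$$

Let $B$ be the matrix whose $i$th column is the vector $\tilde u$ for index $i$. In the operator norm induced by $\ell_1$, we have $\|B\|\le s\sigma^{-2}$ and $\|AB-I\|\le1/2$. Therefore $\|A^{-1}\|\le2s\sigma^{-2}$, and

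$$\|A^{-1}-B\|\le\|A^{-1}\|\,\|AB-I\|\le4(s/\sigma)^4e^{-\lambda}.$$

This is the second claim. Together with (4), it gives (2). ∎

The dimension required by Theorem 2 is optimal up to the factor $\log^2\lambda$. To see this, let $\lambda$ be large and let $d=\lfloor c\lambda^3\rfloor$ for a small constant $c$. Truncate $(2/\pi)^{d/4}e^{-|x|^2}$ at radius $2\sqrt d$, and let $t$ be its self-convolution. Up to rescaling, this is an isotropic taper with support radius $r=4\sqrt d$. The Gaussian tail bound and Cauchy–Schwarz give $|t(x)-e^{-|x|^2/2}|\le e^{-d}$.

Place inputs at $x_j=j/\lambda$ on a line, for $|x_j|\le3r$. Take $P$ to be all ones and $\sigma^2=e^{-\lambda/4}$, so that $s=\mathrm{poly}(\lambda)$. The equation $\lambda\sqrt{2\pi}\,e^{-\zeta^2/2}=-\sigma^2$ has a root with $|\operatorname{Re}\zeta|=O(\lambda^{1/2})$ and $|\operatorname{Im}\zeta|=O(\lambda^{-1/2})$. By Poisson summation, the vector $v_j=e^{i\zeta x_j}$ satisfies $|(Av)_j|\le e^{-\Omega(\lambda^2)}$ for $|x_j|<r$.

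Let $u'$ be the restriction of $A^{-1}e_0$ to $|x_j|<r$. If (2) held, then $\|Au'-e_0\|_1\le e^{-\lambda/3}$. This residual is supported on $|x_j|<2r$, where $|v_j|\le e^{O(\sqrt c\,\lambda)}$. Since $\|u'\|_1\le e^{O(\lambda)}$, we would obtain

$$1=(Av)^Tu'-v^T(Au'-e_0)=o(1),$$

a contradiction.

We now treat constant sparsity. Here the dimension threshold must not depend on the noise, so we need a purely relative estimate. For a finitely supported real function $b$ on $\mathbb R^d$, write $\|b\|_t^2=\sum_{x,x'}b_xb_{x'}t(x-x')$.

***Lemma 3.*** *For every $s$ there is a $d_s$ with the following property. Let $t$ be an isotropic taper in dimension $d\ge d_s$. Suppose that $b$ and $c$ are each supported on at most $s$ points, and that their supports are at distance at least $1/(2s)$. Then*

$$\Big|\sum_{x,x'}b_xc_{x'}t(x-x')\Big|\le\frac{\|b\|_t\|c\|_t}{2s^5}.$$

*Proof.* Choose a subspace of dimension $m=2s$ containing both supports. The sums $\beta(\omega)=\sum_xb_xe^{i\omega\cdot x}$ and $\gamma(\omega)=\sum_xc_xe^{i\omega\cdot x}$ depend only on the projection of $\omega$ to this subspace. The left side of the claim is $|\int\beta\bar\gamma\,p\,d\omega|$.

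The measure $p\,d\omega$ is a mixture, with weight $g(R)\,dR$, of uniform distributions on spheres of radius $R$. The projection of such a distribution is the law of $\rho\xi$, where $\rho=R/\sqrt d$ and $\xi\in\mathbb R^m$ has density

$$\nu(\xi)\propto(1-|\xi|^2/d)_+^{(d-m-2)/2}.$$

For large $d$, we have $\nu\ge1/C_s$ on $[-1,1]^m$. Its derivatives of order at most $2s^2$ are continuous and bounded by $C_se^{-|\xi|^2/8}$. Put $\|b\|_R^2=\int|\beta(\rho\xi)|^2\nu(\xi)\,d\xi$, so that $\|b\|_t^2=\int_0^\infty\|b\|_R^2\,g(R)\,dR$.

We use the Turán–Nazarov inequality [17]. It states that a sum $\psi$ of at most $s$ exponentials with real frequencies satisfies

$$\sup_I|\psi|\le(C|I|/|E|)^{s-1}\sup_E|\psi|$$

for every interval $I$ and every subset $E\subseteq I$ of positive measure. The set of points of $[-1,1]$ where $|\psi|^2\le\int_{-1}^1|\psi|^2$ has measure at least one. Taking this set as $E$ and treating one coordinate at a time gives

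$$|\beta(\rho\xi)|^2\le C_s(1+|\xi|)^{2sm}\|b\|_R^2.\tag{5}$$

The same bound holds for $\gamma$ and $c$.

The function $\Psi(\xi)=\beta(\rho\xi)\overline{\gamma(\rho\xi)}$ is annihilated by

$$\mathcal D=\prod_{x,x'}\Big(1+\frac{\nabla^2}{\rho^2|x-x'|^2}\Big),$$

where $x$ and $x'$ range over the two supports. Integration by parts gives $\int\Psi\nu=\int\Psi\,(\nu-\mathcal D\nu)$. For $R\ge R_0$ we have $\rho^2|x-x'|^2\ge d/C_s$, and so $|\nu-\mathcal D\nu|\le C_sd^{-1}e^{-|\xi|^2/8}$. By (5),

$$\Big|\int\Psi\nu\Big|\le C_sd^{-1}\|b\|_R\|c\|_R.$$

By Cauchy–Schwarz, the radii $R\ge R_0$ contribute at most $C_sd^{-1}\|b\|_t\|c\|_t$.

By (3), the remaining radii have total weight at most $t(0)e^{-d}$. For $|\omega|\le R_0$, apply (5) with any $R\ge R_0$ and $|\xi|\le\sqrt d$, and integrate against $g(R)\,dR$. This gives $t(0)|\beta(\omega)|^2\le C_sd^{sm}\|b\|_t^2$, and likewise for $\gamma$. These radii therefore contribute at most $C_sd^{sm}e^{-d}\|b\|_t\|c\|_t$. Both coefficients tend to zero as $d$ grows. ∎

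*Proof of Theorem 1(c).* For $d<d_s$, use part (a). Otherwise, join inputs at distance less than $1/(2s)$ and call the connected components clusters. A connected set of $s+1$ inputs would consist of mutual neighbours, which is impossible. Each cluster therefore has at most $s$ points and diameter less than $1/2$, and it interacts with at most $s^2$ other clusters.

Write $A=D+E$, where $D$ is the block diagonal part of $A$ with respect to the clusters. Sum Lemma 3 over interacting pairs of clusters, and then take the Schur product with $P$. The result is

$$\pm E\preceq D/(2s^3).$$

These inequalities pass to principal submatrices.

In the expansion $u=\sum_{j\ge0}(-D^{-1}E)^jD^{-1}e_i$, the $j$th term is supported within $2j+1$ hops. Its Euclidean norm is at most $\sigma^{-2}(2s^3)^{-j}$. For $h=2k+1$, the corresponding series for $\tilde u$ has the same terms for $j\le k$. With $M=s^{2k+1}$,

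$$M\|u-\tilde u\|_1\le2\sigma^{-2}s^{2k+2}\sum_{j>k}(2s^2)^{-j}\le2^{1-k}\sigma^{-2}.$$

Thus $k=O(L)$ gives (1), with $M=s^{O(L)}$. ∎

It remains to ask whether the classical cost could always be polynomial, and whether isotropy is needed. The following bounds hold even for algorithms that know the inputs and the kernel in full.

***Theorem 3.***

*(a) For every large $m$ and every $1\le d\le m/\log m$, there are an isotropic taper, inputs and parameters with $L=\Theta(m)$ and $\log n=O(dL)$ for which the task requires $\exp(\Omega(dL))$ classical label queries.*

*(b) For every large even $d$, there are a non-isotropic taper, inputs and parameters with $s$, $1/\sigma$, $1/\epsilon$ and $\log n$ polynomial in $d$ for which the task requires $\exp(\Omega(d))$ classical label queries.*

*In both cases $P$ is the all-ones matrix.*

Part (a) shows that Theorem 1(a) has the right exponent, up to a constant factor, on these instances. At $d=\lfloor m/\log m\rfloor$ it gives $\exp(\Omega(L^2/\log L))$ classical queries, against a quantum cost of $e^{O(L)}$. In part (b) the quantum cost is polynomial in $d$.

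The proof hides weak correlations in the labels, following the Gaussian distinguishing method of Aaronson and Ambainis [18]. We work on the lattice $\mathbb Z^d$ and allow a support radius $r\ge1$, which can be rescaled to one. Let $s$ be the number of lattice points with $|x|<r$. Let

$$\tau(\xi)=\sum_{x\in\mathbb Z^d}t(x)e^{-i\xi\cdot x}\in[0,s],$$

and let $\langle\cdot\rangle$ denote the average over $[-\pi,\pi]^d$.

***Lemma 4.*** *Let $\chi$ be a real, even, continuous periodic function with $|\chi|\le1/2$, whose Fourier coefficients have modulus at most $\mu\le1/2$. Suppose that $\langle\chi/(\tau+\sigma^2)\rangle\ge G$, where $0<G\le1$. Then there is an $n_1=\mathrm{poly}(d,r,s,1/\sigma,1/G)$ such that, on the inputs $\{1,\dots,n_1\}^d$, accuracy $\epsilon=G/(150\log n)$ requires at least $0.3\,\mu^{-1/2}$ classical label queries.*

*Proof.* Let $W_{xx'}=\hat\chi(x-x')$ on the box of inputs, so that $\|W\|\le1/2$. Draw $z$ from either $\mathcal N(0,I)$ or $\mathcal N(0,I+W)$. The two means of $z^TA^{-1}z/n$ differ by $\operatorname{Tr}(WA^{-1})/n$.

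Truncating the Neumann series gives a polynomial $q$ of degree $k=\mathrm{poly}(s,1/\sigma,1/G)$ that is within $G/4$ of $1/v$ for $v\in[\sigma^2,s+1]$, and satisfies $0\le q(v)\le\sigma^{-2}$ there. At every input farther than $kr$ from the boundary,

$$(Wq(A))_{xx}=\langle\chi\,q(\tau+\sigma^2)\rangle.$$

The other inputs form a fraction $O(dkr/n_1)$. A polynomial $n_1$ therefore ensures that $\operatorname{Tr}(WA^{-1})/n\ge G/2$.

Under either distribution, $z^TA^{-1}z/n$ has variance at most $5\sigma^{-4}/n$. Enlarge $n_1$ if necessary. Then, with probability at least $0.99$, this quantity is within $G/8$ of its mean and every $|z_x|$ is at most $3\sqrt{\log n}$. Take as labels $z/(3\sqrt{\log n})$, clipped to $[-1,1]$. On these events the values of $\mathrm{LML}/n$ in the two cases are separated by at least $G/(72\log n)>2\epsilon$. A successful algorithm thus distinguishes the two distributions with advantage at least $0.3$.

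Fix the algorithm's random choices, and suppose that it adaptively reads $T\le1/(2\mu)$ distinct coordinates of $z$. If these form the set $S$, then $\|W_S\|\le T\mu\le1/2$. The log likelihood ratio of the transcript is

$$\tfrac12\log\det(I+W_S)+\tfrac12z_S^T\big((I+W_S)^{-1}-I\big)z_S\le\tfrac12T^2\mu+T\mu|z_S|^2.$$

Under $\mathcal N(0,I)$ the answers are independent standard Gaussians, so the relative entropy is at most $\frac32T^2\mu$. By Pinsker's inequality the advantage is at most $T\sqrt\mu$, which forces $T\ge0.3\,\mu^{-1/2}$. This bound is immediate if $T>1/(2\mu)$. ∎

*Proof of Theorem 3(a).* Write $v=m^2|\xi|^2$. The radial function

$$\varphi(x)=(2\pi m^2)^{-d/2}\big(d-1-|x|^2/m^2\big)e^{-|x|^2/2m^2}$$

has Fourier transform $(v-1)e^{-v/2}$. Truncate $\varphi$ at radius $m^2$ and let $t$ be the self-convolution of the result. Then $t$ is continuous, isotropic and positive definite, with $t(0)\le1$ and support radius $r=2m^2$. Also $s\le(4m^2+1)^d=e^{O(m)}$.

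The discarded part of $\varphi$ has $L^1$ norm $e^{-\Omega(m^2)}$, and $\sup_z\sum_{x\in\mathbb Z^d}|\varphi(x-z)|\le e^{O(d)}$. Poisson summation therefore gives, uniformly on $[-\pi,\pi]^d$,

$$\tau(\xi)=(v-1)^2e^{-v}+O(e^{-\Omega(m^2)}).$$

Take $\sigma=e^{-m}$ and $\alpha=e^{m/8}$. Let $\chi$ be the periodisation of $\frac14e^{-2v}\cos(\alpha(v-1))$. The Gaussian integral bounds its Fourier coefficients by

$$\big(4\pi m^2|2-i\alpha|\big)^{-d/2}\le e^{-md/16}=:\mu.$$

Up to an error $e^{-\Omega(m^2)}$,

$$\Big\langle\frac\chi{\tau+\sigma^2}\Big\rangle=\frac{(4\pi m^2)^{-d/2}}{4\,\Gamma(d/2)}\int_0^\infty\frac{e^{-2v}\cos(\alpha(v-1))\,v^{d/2-1}}{(v-1)^2e^{-v}+\sigma^2}\,dv.$$

The integrand is positive for $|v-1|\le1/\alpha$, and the part with $|v-1|\le\sigma$ contributes $\Omega(e^m)$. The part with $|v-1|>1/\alpha$ has modulus at most $\alpha^2\Gamma(d/2)\le2e^{3m/4}$, since $d\log m\le m$. The prefactor is $e^{-O(m)}$.

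Lemma 4 thus applies with $G=e^{-O(m)}$ and $n_1=e^{O(m)}$. It gives $L=\Theta(m)$ and a lower bound of $0.3\,e^{md/32}$ queries. ∎

*Proof of Theorem 3(b).* Put $Y=\sum_{j=1}^d\cos\xi_j$, and let $a_k$, for $k\in\mathbb Z^d$, be the Fourier coefficients of $Y^2/d^2$. They vanish for $|k|>2$. Choose a continuous positive definite function $t_0$ with $t_0(0)=1$ and support radius $1/2$, and set

$$t(x)=\sum_ka_k\,t_0(x-k).$$

Its Fourier transform is $Y^2\hat t_0/d^2\ge0$. We have $\tau=Y^2/d^2$, $r=5/2$ and $s\le(2d+1)^6$.

Take $\sigma=1/(16d^2)$ and $\chi=\frac12\cos Y$. The Fourier coefficients of $\chi$ are bounded by products of $d$ Bessel values $|J_k(1)|<0.8$. We may therefore take $\mu=0.8^d$.

Since $d$ is even, $Y$ is distributed as the difference of two independent copies of a variable in $[-d/2,d/2]$. Dividing this range into $1/\sigma$ equal intervals shows that $\Pr(|Y|\le d\sigma)\ge\sigma$. On this event, $\cos Y/(\tau+\sigma^2)\ge1/(4\sigma^2)$. The same ratio is positive whenever $|Y|\le1$, and is at least $-d^2$ otherwise. Hence

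$$\Big\langle\frac\chi{\tau+\sigma^2}\Big\rangle\ge\frac12\Big(\frac1{4\sigma}-d^2\Big)\ge1.$$

Lemma 4 applies with $G=1$. ∎

We have shown that estimating the LML per point of an isotropically tapered GP admits at most a quasi-polynomial quantum speed-up, whatever the dimension, the arrangement of the inputs or the underlying covariance $P$. If $s$, $1/\sigma$ and $1/\epsilon$ are polylogarithmic in $n$, the classical cost is $\exp(\mathrm{poly}(\log\log n))$. If in addition $s$ is constant, the regime emphasised in [2], it is polylogarithmic in $n$. These bounds apply to each likelihood evaluation in a training run. The advantage is not monotone in the dimension: it can grow with $d$ up to about $L/\log L$, and it is polynomial again beyond $CL^3\log^2L$.

Our bounds on the worst-case classical cost do not match. They place it between $\exp(\Omega(L^2/\log L))$ and $\exp(O(L^4\log^2L))$, and closing the gap requires a better understanding of dimensions between roughly $L$ and $L^3$. The hard isotropic instances use noise and accuracy of order $e^{-\Theta(L)}$. Our upper bounds do not cover matrices made sparse by discarding small entries, or the low-rank variant of the algorithm in [2].

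**References**

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning* (MIT Press, 2006).

[2] Z. Zhao, J. K. Fitzsimons, M. A. Osborne, S. J. Roberts and J. F. Fitzsimons, Quantum algorithms for training Gaussian processes, arXiv:1803.10520.

[3] A. W. Harrow, A. Hassidim and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[4] R. Edenhofer, A. Hasegawa and F. Le Gall, Dequantization and hardness of spectral sum estimation, arXiv:2509.20183.

[5] D. Lowe, M. S. Kim and R. Bondesan, Assessing quantum advantage for Gaussian process regression, arXiv:2505.22502.

[6] H. Wendland, Adv. Comput. Math. **4**, 389 (1995).

[7] R. Furrer, M. G. Genton and D. Nychka, J. Comput. Graph. Stat. **15**, 502 (2006).

[8] S. Demko, W. F. Moss and P. W. Smith, Math. Comp. **43**, 491 (1984).

[9] S. Gharibian and F. Le Gall, Dequantizing the quantum singular value transformation, in *Proc. STOC* (2022).

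[10] A. Montanaro and C. Shao, Quantum and classical query complexities of functions of matrices, in *Proc. STOC* (2024).

[11] K. Sakamoto and K. Fujii, On the quantum computational complexity of classical linear dynamics with geometrically local interactions, arXiv:2505.10445.

[12] M. L. Stein, Ann. Statist. **30**, 298 (2002).

[13] F. Schäfer, T. J. Sullivan and H. Owhadi, Multiscale Model. Simul. **19**, 688 (2021).

[14] A. V. Vecchia, J. R. Stat. Soc. B **50**, 297 (1988).

[15] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[16] R. P. Boas, *Entire Functions* (Academic Press, 1954).

[17] F. L. Nazarov, St. Petersburg Math. J. **5**, 663 (1994).

[18] S. Aaronson and A. Ambainis, Forrelation: a problem that optimally separates quantum from classical computing, arXiv:1411.5729.
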